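# Joint Sparse Recovery at the Identifiability Limit in Polynomial Time, for Gaussian Measurements and Proportional Rank

Claude

*Autonomous unpublished manuscript*

A matrix of rank $r$ with $k$ nonzero rows is determined by $m$ generic measurements of its columns when $2k<m+r$. We show that this bound is attained in polynomial time for Gaussian measurements, when the rank is proportional to the dimension and the nonzero rows are in general position. Fix $\varepsilon>0$ and let $A$ be an $m\times n$ Gaussian matrix. With probability exponentially close to one, a deterministic algorithm recovers from exact data $AX$ *every* $X$ for which $\varepsilon n\leqslant r\leqslant(1-\varepsilon)m$, any $r$ nonzero rows are linearly independent, and $2k<m+r$. The matrix $X$ may depend on $A$ and may be arbitrarily ill conditioned. When $m+r\leqslant n$, no method can do this for a larger $k$. The exponent in the running time depends on $\varepsilon$. The proof shows that an undiscovered support always produces a discrepancy in one of four spectral moments, and that a semidefinite program of constant degree converts this discrepancy into information about the support.

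*Keywords:* Compressed Sensing, Row Sparse Approximation, Multiple Measurement Vectors, Rank Awareness, Uniform Recovery, Sum of Squares

2020 Math Subject Classification: 94A12, 60B20, 68Q25, 90C22

## 1. Introduction

In the multiple measurement vector problem, one matrix $A\in\mathbb R^{m\times n}$ measures several vectors with a common support. These vectors are the columns of a matrix $X$, and $\|X\|_{R0}$ denotes the number of its nonzero rows. Given $Y=AX$, one seeks the solution of

$$\min_Z\ \|Z\|_{R0}\quad\text{subject to}\quad AZ=Y. \tag{1.1}$$

The information gained from additional vectors is known exactly. Suppose that any $m$ columns of $A$ are independent, that $\|X\|_{R0}=k$, and that $\operatorname{rank}X=r$. Then $X$ is the unique solution of (1.1) if

$$2k<m+r, \tag{1.2}$$

and this condition is sharp [5, 6]. When $r=k$, the MUSIC algorithm [8] attains (1.2) by linear algebra. When $r$ is a fixed fraction of $k$, the known uniform guarantees for efficient algorithms with Gaussian $A$ require $m$ of order $k\log(n/k)$, as for a single vector.

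Experiments suggest that much more is possible. Blanchard, Tanner and Wei [4] found that the recovery region of conjugate gradient iterative hard thresholding (CGIHT) grows markedly with the number of vectors. They also pointed out that their uniform guarantee does not improve with the rank. Average case theories explain such gains for signals drawn independently of $A$ [3, 7]. They leave open whether an efficient algorithm can obtain the *worst case* gain promised by (1.2).

Rank alone is not the right hypothesis. A block diagonal $X$, formed from an identity matrix and one sparse vector, has large rank but contains a full instance of the single vector problem. The customary remedy [3, 19] is to assume that the nonzero rows are in general position.

Under this assumption, and for rank proportional to $n$, we prove that (1.2) itself suffices for polynomial time recovery from exact Gaussian measurements. In the phase space $\delta=m/n$, $\rho=k/m$, with $\theta=r/k\in(0,1)$ fixed, the region of uniform recovery contains

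$$\rho<\frac1{2-\theta}\qquad\text{for every fixed }\delta\in(0,1).$$

In particular, $2k$ measurements suffice however small the fixed ratios $\delta$ and $\theta$ are.

## 2. Main Contributions

The algorithm is stated in Sec. 2.1 and its guarantee in Sec. 2.2. Related work is discussed in Sec. 2.3, and the proofs are given in Sec. 3. Operations on vectors are entrywise, and a vector inside a matrix product stands for the corresponding diagonal matrix. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

### 2.1 *Recovery by moment refinement*

DEFINITION 2.1 (General position) A matrix is in *general position of order $r$* if it has at least $r$ nonzero rows and any $r$ of them are linearly independent.

DEFINITION 2.2 (Pseudo-expectation) A *pseudo-expectation* of degree $2\ell+2$ on a cube $\{\pm1\}^J$ is a linear functional $\tilde{\mathbb E}$ on the polynomial functions of degree at most $2\ell+2$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\geqslant0$ whenever $\deg f\leqslant\ell+1$.

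Pseudo-expectations form the feasible set of a semidefinite program of size $J^{O(\ell)}$ [17].

The algorithm has parameters $\tau,\eta>0$ and integers $\ell\geqslant3$ and $L$. It refines partitions $\mathscr P$ of $\{1,\dots,n\}$. For each partition it enumerates the possible vectors $q$ that record, on each cell, the fraction of that cell lying in the support. Put

$$\rho_0=\frac{m+r}{2m},\qquad \rho=\rho_0+\tau,$$

so that (1.2) reads $\sum_iq_i<\rho_0m$. From here on $\rho$ has this value.

Given such a $q$, we project out the columns that are likely to belong to the support. Let

$$T=\{i:q_i\geqslant\rho_0\},\quad d=m-|T|,\quad N=n-|T|,\quad \tilde A=V^*A_{T^c},\quad \tilde Y=V^*Y, \tag{2.1}$$

where the columns of $V$ are an orthonormal basis of $\operatorname{range}(A_T)^\perp$. On $T^c$ define

$$\omega=\frac q\rho,\qquad \Gamma=\frac{\omega}{1-\omega},\qquad \lambda=\frac1m\Big(d-\sum_{i\notin T}\omega_i\Big),\qquad K=\tilde A\Gamma\tilde A^*+\lambda I. \tag{2.2}$$

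Since $\sum_{i\notin T}q_i<\rho_0d$, we have $d>0$ and $\lambda>0$. Let $\Pi$ be the orthogonal projection onto the range of $K^{-1/2}\tilde Y$, and set

$$B=\tilde A^*K^{-1}\tilde A-\operatorname{diag}(1-\omega),\qquad G=\tilde A^*K^{-1/2}\,\Pi\,K^{-1/2}\tilde A. \tag{2.3}$$

For $1\leqslant s\leqslant4$ and each choice of sign, consider the following convex program. Its variable is a pseudo-expectation of degree $2\ell+2$ in $\sigma=(\sigma_1,\dots,\sigma_s)\in\{\pm1\}^{sN}$.

$$\min\ \|\Sigma\|_F\quad\text{subject to}\quad \Sigma=\tilde{\mathbb E}\,\sigma\sigma^*,\qquad \pm\tilde{\mathbb E}\operatorname{tr}(G\sigma_1B\sigma_2\cdots B\sigma_s)\geqslant\eta N. \tag{2.4}$$

Here $\Sigma$ is the $sN\times sN$ matrix of second moments.

---

**Algorithm 1** Moment refinement for (1.1)

**Initialization:** Let $\mathscr L_0$ contain only the partition with one cell.

**Iteration:** For $l=0,\dots,L$, each $\mathscr P\in\mathscr L_l$, and each $q$ with $\sum_iq_i<\rho_0m$ that takes a single value in $\{0,1/|b|,\dots,1\}$ on each cell $b$, **do**

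1. Form $T$, and let $\hat S$ index the columns of $A$ that lie in $\operatorname{range}[Y,A_T]$. (MUSIC step)
2. If $|\hat S|<m$ and $AZ=Y$ has a solution supported on $\hat S$ with $2\|Z\|_{R0}<m+r$, return it. (stopping test)
3. Form $B$ and $G$, and solve those of the eight programs (2.4) that are feasible. (find a discrepancy)
4. For each row of each solution $\Sigma$, each of its $s$ blocks $v\in\mathbb R^{T^c}$, and each set of the form $\{i\in T^c:v_i>u\}$, split every cell of $\mathscr P$ along that set and add the result to $\mathscr L_{l+1}$. (refine)

---

We count operations in real arithmetic. It suffices to compute each $\Sigma$ to within distance one in the Frobenius norm.

### 2.2 *Recovery guarantee*

THEOREM 2.3 (Uniform recovery at the identifiability limit, Alg. 1.) For each $\varepsilon\in(0,1/2)$ there are parameters $\tau,\eta,\ell,L$ and constants $c,C,n_0>0$ with the following property. Let $n\geqslant n_0$ and $\varepsilon n\leqslant m\leqslant n$, and let $A\in\mathbb R^{m\times n}$ have independent $\mathscr N(0,1/m)$ entries. With probability at least $1-e^{-cn}$, the following holds simultaneously for all $r$ with

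$$\varepsilon n\leqslant r\leqslant(1-\varepsilon)m$$

and all $X$ with at most $n$ columns. If $X$ is in general position of order $r$ and

$$2\|X\|_{R0}<m+r,$$

then Alg. 1, given $A$, $AX$ and $r$, returns $X$ after at most $n^C$ operations.

The sparsity condition cannot be relaxed. We record the version of the converse in [6] that respects general position.

PROPOSITION 2.4 (Sharpness.) Suppose that any $m$ columns of $A$ are independent, $m+r\leqslant n$, $r\leqslant k\leqslant m$ and $2k\geqslant m+r$. Then there are two distinct matrices in general position of order $r$, each with at most $k$ nonzero rows, that have the same measurements.

The mechanism behind Thm. 2.3 is easiest to see before anything is known about the support $S$. The spectrum of $A_SA_S^*$ follows the Marchenko–Pastur law, which has an atom at zero. A subspace unrelated to $S$ has the same spectral measure. The range of $Y$ is different: it avoids the kernel, and its dimension prevents it from concentrating on a small part of the remaining spectrum. We show that under (1.2) these two restrictions force one of its first four moments to deviate. The traces in (2.4) measure that deviation.

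Two difficulties remain. First, the argument has to survive arbitrary partial knowledge $q$ with no loss in the threshold. This is achieved by the path of weights (3.4). Second, the fourth moment is a quartic form in the unknown support, and an adversary controls its coefficient matrix $G$. Proposition 3.7 shows that (2.4) extracts a correlated vector for all $G$ at once.

### 2.3 *Discussion and prior art*

Sufficiency of (1.2) for uniqueness is due to Chen and Huo [5]. Davies and Eldar [6] proved necessity and showed that the standard greedy and convex methods do not benefit from rank in the worst case; see also [2].

Compressive MUSIC [14] and subspace augmented MUSIC [19] find $k-r$ indices by another method and then apply MUSIC. Steps 1–2 of Alg. 1 use their idea. Blanchard and Davies [3] proved that of order $k(1+r^{-1}\log n)$ Gaussian measurements suffice for a *fixed* $X$ in general position. A rank aware nonconvex penalty is studied in [21].

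Two other approaches reach (1.2) in different settings. Algebraic decoders do so for Vandermonde matrices [24]. The subspace recovery algorithm of Hardt and Moitra [12], applied after projecting out $Y$, needs $k/n>(k-r)/(m-r)$, which at the limit (1.2) means that about half of the rows are nonzero. To our knowledge, no earlier polynomial time algorithm attains (1.2) for Gaussian $A$ at any fixed ratios $r/k<1$ and $k/n<1/2$.

Several of our tools have known sources.

- The refinement argument is that of Frieze and Kannan [9].
- Choosing a pseudo-expectation of least norm comes from list decodable regression [13, 23].
- The lifted matrix in Lem. 3.5 is of the Kikuchi type used for tensor principal component analysis [27]. Kothari and Xu [15] removed the logarithmic loss for tensors with independent entries. Our tensor has dependent and partly adversarial entries.
- Lemma 3.4 combines the moment comparison of Bandeira and van Handel [1] with a row and column factorization in the manner of Haagerup and Thorbjørnsen [11].
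- The decoupling in Lem. 3.6 is standard for suprema of chaos processes [16].

The polynomials in Lem. 3.2 are, up to scaling, the limiting residual polynomials of conjugate gradients on the correct support [20]. However, Alg. 1 is not a hard thresholding method, and we make no claim about CGIHT itself. The exponent $C$ is large and is not made explicit.

## 3. Proof of main results

The proof has two independent parts. Sec. 3.2 shows that a discrepancy exists, and Sec. 3.3 shows that it cannot be imitated by a pseudo-expectation with small correlations. They are combined in Sec. 3.4.

### 3.1 *Conventions and Gaussian estimates*

Constants $c,C$ may depend on $\varepsilon$ and $\tau$, and $n$ is always sufficiently large. Constants in probability bounds may depend on all the fixed parameters. Put $M=2+\varepsilon^{-1/2}$, so that $\|A\|\leqslant M$ with probability at least $1-e^{-m/2}$. Almost surely any $m$ columns of $A$ are independent.

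We use the following standard facts [18, 22]. Let $W$ have at most $m$ rows, at most $n$ columns, and independent $\mathscr N(0,1/m)$ entries.

**(G1)** Suppose $f$ is bounded by a polynomial in $n$ and $\|W\|$, and is $L_f$-Lipschitz for the Frobenius norm on $\{\|W\|\leqslant M\}$. Then
$$\mathbb P\big(|f-\mathbb Ef|>u+e^{-cn},\ \|W\|\leqslant M\big)\leqslant2e^{-mu^2/2L_f^2}.$$
This is Gaussian concentration for $f$ composed with the projection onto that convex set.

**(G2)** (Pisier's inequality.) Let $f$ be smooth with values in a finite dimensional seminormed space, let $W'$ be an independent copy of $W$, and let $p\geqslant1$. Then $\mathbb E\|f(W)-\mathbb Ef\|^p\leqslant(\pi/2)^p\,\mathbb E\|f'(W)W'\|^p$.

**(G3)** The expected value of a seminorm of a centered Gaussian vector increases with its covariance.

**(G4)** (Sudakov's inequality.) For a standard Gaussian vector $g$, a bounded set $\mathscr S$ contains a $u$-net $\mathscr S_0$ with $u\sqrt{\log|\mathscr S_0|}\leqslant C\,\mathbb E\sup_{x\in\mathscr S}\langle g,x\rangle$.

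Given a support $S$ and a partition $\mathscr P$, let $Q$ be the indicator of $S$ and $q$ its vector of cell averages. Call $(r,S,\mathscr P)$ *active* if $r$ is as in Thm. 2.3, $2|S|<m+r$, and $|S\setminus T|>r$. We shall take $\tau<\varepsilon/4$. An active triple satisfies

$$\tfrac{1+\varepsilon}2\leqslant\rho_0\leqslant1-\tfrac\varepsilon2,\qquad d,N\geqslant\varepsilon n,\qquad \lambda\geqslant\varepsilon\tau,\qquad 1-\omega\geqslant\tau. \tag{3.1}$$

There are at most $e^{Cn\log n}$ triples. For each of them, $\tilde A$ is conditionally on $A_T$ a $d\times N$ matrix with independent $\mathscr N(0,1/m)$ entries, and $\|\tilde A\|\leqslant\|A\|$.

We also need a form of the equation of Silverstein and Bai [26].

LEMMA 3.1 Let $W$ be as above, with $d'$ rows and with columns $a_i$. Let $0\leqslant w_i\leqslant1-c$ and $\lambda\geqslant c$ satisfy $\sum_iw_i+\lambda m=d'$. Then $R=(W\frac{w}{1-w}W^*+\lambda I)^{-1}$ satisfies

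$$\mathbb E\operatorname{tr}R=m+O(n^{1/2}),\qquad \mathbb E\,a_i^*Ra_i=1-w_i+O(n^{-1/2}).$$

*Proof.* Put $h_i=w_i/(1-w_i)$ and $\bar s=\mathbb E\operatorname{tr}R/m$. Let $R_i$ be the same inverse with column $i$ omitted, and let $s_i=a_i^*R_ia_i$. Then $a_i^*Ra_i=s_i/(1+h_is_i)$.

Omitting a column changes $\operatorname{tr}R$ by at most $1/\lambda$, so $\operatorname{Var}(\operatorname{tr}R)=O(n)$ by the Efron–Stein inequality. Given $R_i$, the variable $s_i$ has mean $\operatorname{tr}R_i/m$ and variance $O(1/n)$. Hence $\mathbb E|s_i-\bar s|=O(n^{-1/2})$. Taking the trace of $R^{-1}R$ gives

$$\frac{d'}m=\lambda\bar s+\frac1m\sum_i\frac{h_i\bar s}{1+h_i\bar s}+O(n^{-1/2}).$$

The main term on the right has slope at least $\lambda$ in $\bar s$ and equals $d'/m$ at $\bar s=1$. Thus $\bar s=1+O(n^{-1/2})$, and both claims follow. □

### 3.2 *Four moments cannot all agree*

For $0<\rho<1$ write the Marchenko–Pastur law as $\pi_\rho=(1-\rho)\delta_0+\nu_\rho$, where

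$$d\nu_\rho(z)=\frac{\sqrt{(4\rho-(1+\rho-z)^2)_+}}{2\pi z}\,dz.$$

Define $t=t(\zeta)$ by the first identity below. The second is then the Marchenko–Pastur equation:

$$\int\frac{d\pi_\rho(z)}{1+\zeta z}=1-\rho t,\qquad \zeta=\frac t{(1-t)(1-\rho t)}. \tag{3.2}$$

The function $t$ is analytic near zero and off the negative axis. It maps the upper half plane into itself and increases from $0$ to $1$ on $(0,\infty)$.

LEMMA 3.2 Let $1/2<\rho<1$. No probability measure $\mu$ with $(2\rho-1)\mu\leqslant\nu_\rho$ has the same first four moments as $\pi_\rho$.

*Proof.* Put $b=\rho^{-1/2}$ and change variable to $x=b(1+\rho-z)$. Then $\nu_\rho$ lives on $[-2,2]$ and the atom is at $b+1/b$. Define the Chebyshev polynomials $U_j$ by $\sum_jU_j(x)u^j=(1-xu+u^2)^{-1}$.

For $u=t/b$ we have $1-xu+u^2=(1-t)(1-\rho t)(1+\zeta z)$, so the generating function has $\pi_\rho$-integral $1/(1-t)$. Also $U_j(b+1/b)=(b^{j+1}-b^{-j-1})/(b-b^{-1})$. Therefore

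$$\int U_j\,d\pi_\rho=b^j,\qquad \int U_j\,d\nu_\rho=b^{-j-2}. \tag{3.3}$$

Suppose that $\mu$ exists.

*Case $\rho>0.64$.* Integrating $U_2^2=U_0+U_2+U_4$ gives
$$(2\rho-1)(1+\rho^{-1}+\rho^{-2})\leqslant\rho(1+\rho+\rho^2),$$
that is, $2\rho-1\leqslant\rho^3$. But $\rho^3-2\rho+1=(\rho-1)(\rho^2+\rho-1)<0$.

*Case $\rho\leqslant0.64$.* Now $1.25\leqslant b<\sqrt2$. Let $\theta=2-b^2=(2\rho-1)/\rho$ and $h=2\theta/3$, and consider
$$p(x)=x^2(x+2)(x-2+h)=hx^2(x+2)-x^2(4-x^2).$$
By (3.3), the second, third and fourth moments of $x$ under $\mu$ are $b^2+1$, $b^3+2b$ and $b^4+3b^2+2$. Hence
$$\int p\,d\mu=h(b^3+2b^2+2b+2)-\theta(1+b^2)\geqslant\big(\tfrac23\cdot9.57-3\big)\theta=3.38\,\theta.$$
On the other hand, the density of $\nu_\rho$ in the variable $x$ is
$$\frac{\sqrt{4-x^2}}{2\pi b\,(b+b^{-1}-x)}\leqslant\frac1{\pi b\,(b-b^{-1})}=\frac\rho{\pi(1-\rho)}.$$
So $\mu$ has density at most $1/(\pi\theta(1-\rho))$. On $[-2,2]$ we have $p\leqslant16(x-2+h)_+$. Thus
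$$\int p\,d\mu\leqslant\frac{8h^2}{\pi\theta(1-\rho)}\leqslant\frac{32\,\theta}{9\pi\cdot0.36}<3.15\,\theta,$$
a contradiction. □

We now fix $\tau\in(0,\varepsilon/4)$ with the following property. For every $\rho_0$ in the interval in (3.1), and $\rho=\rho_0+\tau$, no probability measure with $(2\rho_0-1)\mu\leqslant\nu_\rho$ has its first four moments within $\tau$ of those of $\pi_\rho$. Such a $\tau$ exists. Otherwise a weak limit of counterexamples as $\tau\to0$, all supported in $[0,4]$, would contradict Lem. 3.2.

PROPOSITION 3.3 There is $\eta>0$ such that the following holds with probability at least $1-e^{-cn}$. Let $(r,S,\mathscr P)$ be active, and let $\tilde Y$ have rank at least $r$ and range contained in that of $\tilde A_{S\setminus T}$. Then there are $s\leqslant4$ and vectors $\phi_1,\dots,\phi_s\in[-1,1]^{T^c}$, constant on cells, for which $D_a=\phi_a(Q-q)$ satisfy

$$|\operatorname{tr}(GD_1BD_2\cdots BD_s)|\geqslant2\eta N.$$

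*Proof.* Restrict all vectors to $T^c$, write $S$ for $S\setminus T$, and assume $\|A\|\leqslant M$.

*Step 1: a path of weights.* For $0\leqslant t<1$ define $w_t$ by

$$1-w_t=(1-\omega)\,\frac{1-tQ}{1-tq}. \tag{3.4}$$

On each cell the average of $w_t$ equals $\omega$. Using $q=\rho\omega$ and checking the cases $Q_i=0$ and $Q_i=1$, we find

$$\Gamma_t:=\frac{w_t}{1-w_t}=(1-\rho t)\Big[\Gamma+Q\Big(\frac t{1-t}\,\Gamma+\zeta\Big)\Big], \tag{3.5}$$

with $\zeta$ as in (3.2). Let $R_t=(\tilde A\Gamma_t\tilde A^*+\lambda I)^{-1}$, so that $R_0=K^{-1}$.

As $t\uparrow1$, the weights $\Gamma_t$ tend to infinity on $S$ and to $(1-\rho)\Gamma$ off $S$. Hence $R_t$ tends to a matrix $R_1$ that vanishes on the range of $\tilde A_S$. On the orthogonal complement, $R_1$ is the inverse of the compression of $(1-\rho)\tilde A\Gamma\tilde A^*+\lambda I$.

*Step 2: two measures.* Put $F(\zeta)=(1-\rho t)K^{1/2}R_tK^{1/2}$. By (3.5),

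$$K^{1/2}F(\zeta)^{-1}K^{1/2}=\tilde A\Big[\Gamma+Q\Big(\frac t{1-t}\,\Gamma+\zeta\Big)\Big]\tilde A^*+\frac\lambda{1-\rho t}I.$$

When $\operatorname{Im}\zeta>0$, each of $t/(1-t)$, $\zeta$ and $1/(1-\rho t)$ has positive imaginary part. So $F$ extends analytically off the negative axis and has negative definite imaginary part in the upper half plane. It is positive definite on $(0,\infty)$. It is also analytic in a disk $|\zeta|<c$, because $K\succeq\lambda I$, and $F(0)=I$.

A scalar function with these properties is a Stieltjes function [25, Ch. 7]: it is a nonnegative constant plus $\int(\zeta+u)^{-1}d\varsigma(u)$, for a positive measure $\varsigma$ on $[c,\infty)$. Substitute $z=1/u$. For every $H\succeq0$ we obtain a unique positive measure $\mu_H$ on $[0,1/c]$ with

$$\operatorname{tr}(HF(\zeta))=\int\frac{d\mu_H(z)}{1+\zeta z}.$$

This measure is additive in $H$, has mass $\operatorname{tr}H$, and has an atom of size $\operatorname{tr}(HF(\infty))$ at zero.

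Let $\pi_n=\mu_I/d$ and $\mu_n=\mu_\Pi/\operatorname{tr}\Pi$. Since $R_1\tilde Y=0$, the measure $\mu_n$ has no atom at zero. Since $\Pi\preceq I$ and $\operatorname{tr}\Pi/d\geqslant r/m=2\rho_0-1$,

$$(2\rho_0-1)\,\mu_n\leqslant\pi_n-\pi_n(\{0\})\,\delta_0. \tag{3.6}$$

*Step 3: the full trace.* Let $a_i$ be the columns of $\tilde A$. For $0\leqslant t\leqslant1/2$, Lem. 3.1 applies to $w_t$, because $\sum_iw_{t,i}=\sum_i\omega_i$. Averaging over cells gives

$$\begin{aligned}\mathbb E\operatorname{tr}(KR_t)&=\lambda\,\mathbb E\operatorname{tr}R_t+\sum_i\Gamma_i\,\mathbb E\,a_i^*R_ta_i\\&=\lambda m+\sum_i\Gamma_i(1-w_{t,i})+O(n^{1/2})=d+O(n^{1/2}).\end{aligned}$$

The same holds at $t=1$. There we condition on $\tilde A_S$, and apply Lem. 3.1 with $d'=d-|S|$ to the remaining columns projected onto $\operatorname{range}(\tilde A_S)^\perp$. The indices in $S$ have $w_{1,i}=1$ and contribute zero.

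In each case the trace is $C\sqrt n$-Lipschitz in the relevant Gaussian matrix. By (G1) it is $d+O(n^{3/4})$ outside an event of probability $2e^{-cn^{3/2}}$. We may therefore assume this estimate for all active triples, for $t=1$, and for all multiples $t$ of $1/n$ in $[0,1/2]$. For these $t$,

$$\int\frac{d\pi_n(z)}{1+\zeta z}=1-\rho t+O(n^{-1/4}),\qquad \pi_n(\{0\})=1-\rho+O(n^{-1/4}). \tag{3.7}$$

*Step 4: the moments of $\mu_n$.* Let $\Delta=\Gamma_t-\Gamma$. The resolvent identity gives
$$R_t=K^{-1}-K^{-1}\tilde A\,\Delta(I+\tilde A^*K^{-1}\tilde A\Delta)^{-1}\tilde A^*K^{-1}.$$
By (2.3) the middle factor equals $E_t(I+BE_t)^{-1}$, where

$$E_t=\frac\Delta{1+(1-\omega)\Delta}=\frac{w_t-\omega}{(1-\omega)^2}=\frac t{1-tq}\cdot\frac{Q-q}{1-\omega}.$$

Consequently, for small $t$,

$$\int\frac{d\mu_n(z)}{1+\zeta z}=(1-\rho t)\Big[1+\frac1{\operatorname{tr}\Pi}\sum_{s\geqslant1}(-1)^s\operatorname{tr}\big(GE_t(BE_t)^{s-1}\big)\Big].$$

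The coefficients of $t,\dots,t^4$ in the sum are bounded linear combinations of the traces in the proposition, with $\phi_a=\tau q^{e_a}/(1-\omega)$ and $0\leqslant e_a\leqslant3$.

Suppose all these traces are smaller than $2\eta N$ in absolute value. Compare with (3.2), using $t=\zeta+O(\zeta^2)$ and $\operatorname{tr}\Pi\geqslant\varepsilon n$. The first four moments of $\mu_n$ are then within $C\eta$ of those of $\pi_\rho$. Fix $\eta$ with $C\eta\leqslant\tau$.

*Step 5: passage to the limit.* Suppose that, for infinitely many $n$, the conclusion fails for some data satisfying (3.7). Pass to a subsequence along which $\rho_0$, $\mu_n$ and $\pi_n$ converge. The measures have a common compact support, so (3.7) gives $\pi_n\to\pi_\rho$, and the right side of (3.6) tends to $\nu_\rho$. The limit $\mu$ of $\mu_n$ satisfies $(2\rho_0-1)\mu\leqslant\nu_\rho$ and has four moments within $\tau$ of those of $\pi_\rho$. This contradicts the choice of $\tau$. □

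### 3.3 *A discrepancy forces correlation*

All pseudo-expectations below have degree $2\ell+2\geqslant8$. The constants $C$ do not depend on $\ell$ or on the parameter $\gamma$. For $N\times N$ matrices write

$$[B_1,\dots,B_{s-1}]=\sigma_1B_1\sigma_2\cdots B_{s-1}\sigma_s,\qquad \|H\|_\flat=\max\Big\{\|H\|,\ \Big(N\sum_{i,j}H_{ij}^6\Big)^{1/6}\Big\}.$$

By Hölder's inequality, $\sum_{i,j}H_{ij}^4\leqslant\|H\|_\flat^4$. The letters $g,g'$ denote independent $N\times N$ standard Gaussian matrices.

Pseudo-expectations satisfy the Cauchy–Schwarz inequality, and $\tilde{\mathbb E}\|Hf\|^2\leqslant\|H\|^2\,\tilde{\mathbb E}\|f\|^2$ for vectors $f$ of polynomials of degree at most $\ell+1$. Multiplication by $\sigma_a$ preserves sums of squares. For $s\leqslant4$ it follows that

$$\|\tilde{\mathbb E}[B_1,\dots,B_{s-1}]\|\leqslant\prod_a\|B_a\|,\qquad \|\tilde{\mathbb E}[B_1,\dots,B_{s-1}]\|_F\leqslant\|B_a\|_F\prod_{a'\neq a}\|B_{a'}\|, \tag{3.8}$$

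$$|\langle H,\tilde{\mathbb E}[B_1,B_2,B_3]\rangle|\leqslant\|H\|\,\|B_1\|_F\|B_2\|\,\|B_3\|_F. \tag{3.9}$$

For (3.9), view the left side as a bilinear form in $\sigma_1B_1\sigma_2$ and $\sigma_3B_3\sigma_4$.

Let $\chi$ be a monomial of degree at most two, and let $\Sigma=\tilde{\mathbb E}\sigma\sigma^*$. Since $1\pm\chi=(1\pm\chi)^2/2$, both matrices $\Sigma\pm\tilde{\mathbb E}\chi\sigma\sigma^*$ are positive semidefinite, so the trace of their product is nonnegative. This and Cauchy–Schwarz give

$$\|\tilde{\mathbb E}\chi\sigma\sigma^*\|_F\leqslant\|\Sigma\|_F,\qquad |\tilde{\mathbb E}\chi\langle v,\sigma\rangle|^2\leqslant\|v\|^2\|\Sigma\|_F. \tag{3.10}$$

The next estimate has no logarithm in its leading term. This is what allows $\ell$ to be constant.

LEMMA 3.4 Let $F_{ij}$, $1\leqslant i,j\leqslant N$, be real $J\times J$ matrices. Suppose that, for all $i$ and $j$,
$$\|F_{ij}\|\leqslant v_*,\qquad \Big\|\sum_{j'}F_{ij'}F_{ij'}^*\Big\|\leqslant v^2,\qquad \Big\|\sum_{i'}F_{i'j}^*F_{i'j}\Big\|\leqslant v^2.$$
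Then the block matrix $\mathscr K=(g_{ij}F_{ij})$ satisfies $\mathbb E\|\mathscr K\|\leqslant C\big(v+v_*\sqrt{\log(2NJ)}\big)$.

*Proof.* Scale so that $v_*=1$. Wick's formula writes $\mathbb E\operatorname{tr}(\mathscr K\mathscr K^*)^p$ as a sum over pairings of the $2p$ factors. A pairing identifies some row indices and some column indices. It thus defines a closed walk on a bipartite graph, with $e$ vertices say, that traverses every edge at least twice. Its contribution is the trace of the product of the matrices $F$ or $F^*$ along the walk, summed over all labels in $\{1,\dots,N\}$ of the vertices.

Fix the label of the starting vertex. Attach a tensor factor $\mathbb R^N$ to each other vertex, holding its label from the first visit to the last. The sum over labels is then a composition of $2p$ operators, one for each step. There are three kinds.

- A step that enters a vertex for the first time is a block column indexed by the new label. Its norm is at most $v$.
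- A step that leaves a vertex other than the starting one for the last time is a block row that sums over the old label. Its norm is at most $v$.
- Any other step is block diagonal, with norm at most one.

No step is of both the first and the second kind, since its edge would be traversed only once. Each of these two kinds occurs $e-1$ times. So the pairing contributes at most $NJv^{2(e-1)}$.

Let $g_0$ be a standard Gaussian square matrix of order $N_0=\lceil v^2\rceil$. The same pairing contributes $N_0^e$ to $\mathbb E\operatorname{tr}(g_0g_0^*)^p$. Hence
$$\mathbb E\|\mathscr K\|^{2p}\leqslant NJ\,\mathbb E\|g_0\|^{2p}\leqslant NJ\big(2\sqrt{N_0}+C\sqrt p\big)^{2p}.$$
Take $p=\lceil\log(2NJ)\rceil$. □

LEMMA 3.5 For fixed $B_1,B_2,B_3$, and $N$ large in terms of $\ell$,

$$\mathbb E\sup_{\tilde{\mathbb E}}\big|\langle g,\tilde{\mathbb E}[B_1,B_2,B_3]\rangle\big|\leqslant C\ell^{-1/6}N^{3/2}\|B_1\|_\flat\|B_2\|\,\|B_3\|_\flat.$$

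*Proof.* Scale the three norms to one and put $h=\ell^{1/3}$.

We first truncate. For $a\in\{1,3\}$, let $B_a^\sharp$ retain the entries of $B_a$ that exceed $h/\sqrt N$ in absolute value. Then $\|B_a^\sharp\|_F^2\leqslant N/h^4$. So at most $N/h$ rows and $N/h$ columns of $B_a^\sharp$ have squared norm above $h^{-3}$. Obtain $\hat B_a$ from $B_a-B_a^\sharp$ by setting these rows and columns to zero.

Then $\|B_a-\hat B_a\|_F^2\leqslant3N/h$. Moreover, any $\ell$ or fewer distinct rows or columns of $\hat B_a$ form a matrix of norm at most $1+\sqrt{\ell h^{-3}}=2$. By (3.9), replacing $B_1,B_3$ by $\hat B_1,\hat B_3$ costs at most $CN^{3/2}h^{-1/2}$.

Let $\Delta_i$ be the diagonal matrix formed from row $i$ of $\sqrt N\hat B_1$, and $\Delta_j'$ the one formed from column $j$ of $\sqrt N\hat B_3$. Both have norm at most $h$, and

$$\langle g,[\hat B_1,B_2,\hat B_3]\rangle=\frac1N\sum_{i,j}g_{ij}\,\sigma_{1i}\sigma_{4j}\,\langle\sigma_2,\Delta_iB_2\Delta_j'\sigma_3\rangle. \tag{3.11}$$

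On $\mathbb R^{2N}$ define
$$H_i=\begin{pmatrix}0&\Delta_iB_2\\0&0\end{pmatrix},\qquad H_{ij}=\begin{pmatrix}0&\Delta_iB_2\Delta_j'\\0&0\end{pmatrix}.$$
A superscript $(u)$ denotes the action on factor $u$ of $(\mathbb R^{2N})^{\otimes\ell}$. Let $F_{ij}$ be the principal submatrix of $\ell^{-1}\sum_uH_{ij}^{(u)}$ indexed by the tuples $\mathbf i=(\mathbf i_1,\dots,\mathbf i_\ell)$ with *distinct* entries. Let $\psi$ be the restriction of $(\sigma_2,\sigma_3)^{\otimes\ell}$ to these tuples.

Put $\kappa=(2N-2)(2N-3)\cdots(2N-\ell)$. Since $H_{ij}$ has zero diagonal, on the cube we have
$$\langle\psi,F_{ij}\psi\rangle=\kappa\,\langle\sigma_2,\Delta_iB_2\Delta_j'\sigma_3\rangle,\qquad \|\psi\|^2=\frac{2N(2N-1)}{2N-\ell}\,\kappa\leqslant4N\kappa.$$
Thus (3.11) equals $(N\kappa)^{-1}\langle\sigma_1\otimes\psi,\mathscr K(\sigma_4\otimes\psi)\rangle$, with $\mathscr K=(g_{ij}F_{ij})$. Every pseudo-expectation of it is at most $4N\|\mathscr K\|$ in absolute value.

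It remains to bound $\|\mathscr K\|$. Clearly $\|F_{ij}\|\leqslant h^2$. Let $x$ be a unit vector supported on distinct tuples, and put $x_u=(H_i^*)^{(u)}x$, so that $\|x_u\|\leqslant h$. Then
$$(F_{ij}^*x)_{\mathbf i}=\frac{\sqrt N}\ell\sum_{u:\ \mathbf i_u>N}(\hat B_3)_{\mathbf i_u-N,\,j}\,(x_u)_{\mathbf i}.$$
The rows of $\hat B_3$ in this sum are distinct. Therefore
$$\sum_j\|F_{ij}^*x\|^2\leqslant\frac{4N}{\ell^2}\sum_u\|x_u\|^2\leqslant\frac{4Nh^2}\ell=\frac{4N}h.$$
The same argument with columns of $\hat B_1$ bounds $\sum_i\|F_{ij}x\|^2$. Lemma 3.4 now gives $\mathbb E\|\mathscr K\|\leqslant C(\sqrt{N/h}+h^2\sqrt{\ell\log N})$. The second term is negligible for large $N$, and $h^{-1/2}=\ell^{-1/6}$. □

Applying Lem. 3.5 twice, in opposite directions, replaces the random test matrix by the worst one.

LEMMA 3.6 Let $\mathscr F$ be the set of pseudo-expectations whose moments $\Theta_{i\alpha\beta j}=\tilde{\mathbb E}\,\sigma_{1i}\sigma_{2\alpha}\sigma_{3\beta}\sigma_{4j}$ satisfy $\sum\Theta^2\leqslant\gamma^2N^4$. For fixed $B_1,B_3$, and $N$ large in terms of $\ell$,

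$$\mathbb E\sup_{\tilde{\mathbb E}\in\mathscr F}\|\tilde{\mathbb E}[B_1,g,B_3]\|_F^2\leqslant C(\gamma+\ell^{-1/12})N^2\|B_1\|_\flat^2\|B_3\|_\flat^2.$$

*Proof.* Scale both norms to one and put $\xi=\ell^{-1/12}$. Each $\tilde{\mathbb E}\in\mathscr F$ defines a linear map $\Lambda H=\tilde{\mathbb E}[B_1,H,B_3]$. By (3.8), it is a contraction for both the operator norm and the Frobenius norm. Since $|\Theta|\leqslant1$,

$$\mathbb E\|\Lambda g\|_F^2=\sum(B_1)_{i\alpha}^2(B_3)_{\beta j}^2\,\Theta_{i\alpha\beta j}^2\leqslant\Big(\sum\Theta^4\Big)^{1/2}\leqslant\gamma N^2.$$

By Jensen's inequality and the independence of $g+g'$ and $g-g'$,

$$\mathbb E\sup_\Lambda\big(\|\Lambda g\|_F^2-\mathbb E\|\Lambda g\|_F^2\big)\leqslant\mathbb E\sup_\Lambda\big(\|\Lambda g\|_F^2-\|\Lambda g'\|_F^2\big)=2\,\mathbb E\sup_\Lambda\langle\Lambda g,\Lambda g'\rangle.$$

Condition on $g$. By Lem. 3.5 the set $\{\Lambda g\}$ has Gaussian width at most $C\xi^2N^{3/2}\|g\|$. By (G4) it contains a net $\mathscr S_0$ of radius $\xi\sqrt N\|g\|$ with $\sqrt{\log|\mathscr S_0|}\leqslant C\xi N$.

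Each $H\in\mathscr S_0$ has $\|H\|\leqslant\|g\|$, and
$$\langle H,\Lambda g'\rangle=\langle g',\tilde{\mathbb E}\,\sigma_2B_1^*\sigma_1H\sigma_4B_3^*\sigma_3\rangle.$$
By Lem. 3.5 again, the supremum of this expression over $\Lambda$ has mean at most $C\xi^2N^{3/2}\|g\|$. The supremum is Lipschitz in $g'$ with constant $\|H\|_F\leqslant\sqrt N\|g\|$. By Gaussian concentration, its maximum over $H\in\mathscr S_0$ has mean at most $C\xi N^{3/2}\|g\|$.

Passing to the net costs at most $\xi\sqrt N\|g\|\,\mathbb E\|g'\|_F\leqslant\xi N^{3/2}\|g\|$. Since $\mathbb E\|g\|\leqslant2\sqrt N$, the lemma follows. □

PROPOSITION 3.7 For every $\eta'>0$ there are $\gamma\in(0,1)$ and $\ell$ such that the following holds with probability at least $1-e^{-cn}$. For every active triple, every $s\leqslant4$ and every pseudo-expectation with $\|\Sigma\|_F\leqslant\gamma N$,

$$\|\tilde{\mathbb E}\,\sigma_1B\sigma_2\cdots B\sigma_s\|_F\leqslant\eta'\sqrt N.$$

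*Proof.* Fix a triple. For a matrix $\mathscr W$ of polynomials in $\sigma$ define the seminorm
$$\|\mathscr W\|_*=N^{-1/2}\sup\big\{\|\tilde{\mathbb E}\mathscr W\|_F:\ \|\Sigma\|_F\leqslant\gamma N\big\}.$$
It does not depend on $\tilde A$. Below, $P$ denotes a quantity bounded by a fixed polynomial in $\|\tilde A\|$.

*Step 1: the entries of $B$.* Changing the signs of columns of $\tilde A$ conjugates $B$ by the same signs. So $\mathbb EB$ is diagonal, and it has norm $O(n^{-1/2})$ by Lem. 3.1. By (3.8) we may replace $B$ by $B-\mathbb EB$, and we do so for the rest of the proof.

Since $K\succeq\lambda I$, the derivative of $B$ with respect to $\tilde A$ in a direction $H$ is a sum of four terms $L_1HL_2$ or $L_1H^*L_2$, with $\|L_1\|\|L_2\|\leqslant P$. Its second derivative in directions $H,H'$ has norm at most $P\|H\|\|H'\|$. By (G2), $\mathbb E|B_{ij}|^p\leqslant C_pN^{-p/2}$. In particular $\mathbb E\|B\|_\flat^6\leqslant C$.

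We also claim that any three entries $f_1,f_2,f_3$ of $B$ satisfy

$$|\mathbb Ef_1f_2f_3|\leqslant CN^{-2}. \tag{3.12}$$

Regard them as functions of the standard Gaussian vector $x=\sqrt m\tilde A$. Their gradients have norm at most $PN^{-1/2}$, and their Hessians have operator norm at most $PN^{-1}$. Let $x_u=ux+\sqrt{1-u^2}\,x'$, with $x'$ an independent copy. The Gaussian covariance identity gives
$$\mathbb Ef_1f_2f_3=\int_0^1\mathbb E\big[f_3(x)\langle\nabla f_1(x_u),\nabla f_2(x)\rangle+f_2(x)\langle\nabla f_1(x_u),\nabla f_3(x)\rangle\big]\,du.$$
By Poincaré's inequality each inner product has standard deviation $O(N^{-3/2})$. The factors $f_2,f_3$ are centered with standard deviation $O(N^{-1/2})$. This proves (3.12).

*Step 2: averaged words.* Let $\mathbb E_0$ denote expectation over $\tilde A$ alone, and put $\bar g=g/\sqrt N$.

By sign symmetry, $\mathbb E_0B\sigma_aB$ is diagonal. Its $i$th entry is $\langle v_i,\sigma_a\rangle$, where $v_{ij}=\mathbb EB_{ij}^2$ and so $\|v_i\|^2\leqslant C/N$. The second bound in (3.10) shows that
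$$\mathbb E_0[B,B],\qquad \mathbb E_0[\bar g,B,B],\qquad \mathbb E_0[B,B,\bar g]$$
have expected seminorm at most $C\sqrt\gamma$.

Likewise $\mathbb E_0B\sigma_2B\sigma_3B$ is diagonal. By (3.12), each of its entries is a bilinear form in $\sigma_2,\sigma_3$ of Frobenius norm at most $C/N$. The first bound in (3.10) gives $\|\mathbb E_0[B,B,B]\|_*\leqslant C\gamma$. Finally, $\mathbb E_0[\bar g,B,\bar g']=0$.

*Step 3: replacing factors by Gaussian matrices.* Let $\mathscr W$ be a word each of whose slots contains either $B$ or an independent copy of $\bar g$. Let $\mathscr W_a$ be obtained by replacing the $B$ in slot $a$ with a fresh copy of $\bar g$. Apply (G2) in $\tilde A$, and then (G3) to each term of the derivative. This gives

$$\mathbb E\|\mathscr W\|_*\leqslant\mathbb E\|\mathbb E_0\mathscr W\|_*+C\sum_a\mathbb E\|\mathscr W_a\|_*+o(1), \tag{3.13}$$

where the sum is over the slots containing $B$. We have bounded $P$ by a constant on $\{\|\tilde A\|\leqslant M\}$. The complement contributes $o(1)$, by (3.8).

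Take $s=4$. By (3.10), every pseudo-expectation in the definition of $\|\cdot\|_*$ belongs to $\mathscr F$. By Lem. 3.6, a word with a Gaussian middle slot has expected seminorm at most $C(\gamma+\ell^{-1/12})^{1/2}$. Apply (3.13) repeatedly to the words whose middle slot is $B$. After at most three rounds, only words with a Gaussian middle slot and the averages of Step 2 remain. Thus

$$\mathbb E\|[B,\dots,B]\|_*\leqslant C(\gamma+\ell^{-1/12})^{1/2}+o(1). \tag{3.14}$$

For $s=3$, (3.13) and Step 2 leave $[\bar g,B]$ and $[B,\bar g]$. Multiply the first on the left, and the second on the right, by the orthogonal discrete cosine matrix $O$. This preserves Frobenius norms, and $\|O\|_\flat\leqslant\sqrt2$. The results are words with a Gaussian middle slot in which one sign vector is identically one. The corresponding pseudo-expectations belong to $\mathscr F$ by (3.10), so (3.14) holds again.

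For $s=2$, Cauchy–Schwarz gives $\|\tilde{\mathbb E}[B]\|_F^2\leqslant\|B\|_\flat^2\|\Sigma\|_F$. For $s=1$, (3.10) gives $\|\tilde{\mathbb E}\sigma_1\|^2\leqslant\|\Sigma\|_F$. So (3.14) holds for all $s\leqslant4$.

*Step 4: uniformity.* Choose $\gamma$ and $\ell$ so that the right side of (3.14) is at most $\eta'/3$ for large $n$. By (3.8), $\|[B,\dots,B]\|_*$ is $CN^{-1/2}$-Lipschitz in $\tilde A$ on $\{\|\tilde A\|\leqslant M\}$. By (G1), the event that it exceeds $2\eta'/3$ while $\|A\|\leqslant M$ has probability at most $2e^{-cn^2}$. A union bound over the triples completes the proof. □

### 3.4 *Proof of Theorem 2.3 and Proposition 2.4*

*Proof of Theorem 2.3.* Take $\tau$ and $\eta$ from Sec. 3.2. When $\|A\|\leqslant M$, an active triple has $\|G\|_F\leqslant\sqrt NM^2/(\varepsilon\tau)$. Take $\gamma$ and $\ell$ from Prop. 3.7 with $\eta'=\eta\varepsilon\tau/(2M^2)$, and put $L=\lceil1024/(\varepsilon\gamma^4)\rceil$.

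Assume that $\|A\|\leqslant M$, that any $m$ columns of $A$ are independent, and that the conclusions of Props. 3.3 and 3.7 hold. Let $X$ be as in the theorem, with row support $S$. Since $|S|<m$, we have $\operatorname{rank}Y\geqslant r$.

*Any output is correct.* Let $Z$ be returned, with row support $S'$. If $|S\cup S'|\leqslant m$, then $Z=X$. Otherwise the ranges of $A_S$ and $A_{S'}$ together span $\mathbb R^m$. Their intersection has dimension $|S|+|S'|-m<r$, and so cannot contain the range of $Y$.

It remains to show that an output is produced. For each partition, consider the correct vector $q$ of cell averages of $Q$, which is among those enumerated.

*A triple that is not active gives an output.* If $|S\setminus T|\leqslant r$, the rows of $X$ indexed by $S\setminus T$ are independent. Hence $\operatorname{range}[Y,A_T]=\operatorname{range}(A_{S\cup T})$. Also $|S\setminus T|<\rho_0d$, so $|S\cup T|<m$. Therefore $\hat S=S\cup T$, and Step 2 returns $X$.

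*An active triple gives progress.* Now $X_{S\setminus T}$ has rank at least $r$ and $\tilde A_{S\setminus T}$ is injective. So $\tilde Y$ satisfies the hypothesis of Prop. 3.3. Let $D=(D_1,\dots,D_s)\in[-1,1]^{sN}$ be the vectors it provides.

Draw $\sigma$ with independent coordinates and mean $D$. By multilinearity, this distribution is feasible for one of the programs (2.4), with constraint value at least $2\eta N$. Its second moment matrix is
$$\Sigma_D=DD^*+\operatorname{diag}(1-D^2).$$
Mixing it with the uniform distribution in the ratio $3:1$ gives a point that is feasible with slack $\eta N/2$ and has moment matrix at least $I/4$. The ellipsoid method [10] therefore finds, in polynomial time, a feasible $\Sigma$ within distance one of the minimizer $\Sigma_0$.

We have $\|\Sigma_0\|_F>\gamma N$, since otherwise Prop. 3.7 would bound the constraint value by $\eta N/2$. As $\Sigma_0$ is the point of least norm in a convex set containing $\Sigma_D$, it satisfies $\langle\Sigma_0,\Sigma_D\rangle\geqslant\|\Sigma_0\|_F^2$. Using $\|\Sigma_D\|_F\leqslant4N$ and $\operatorname{tr}\Sigma\leqslant4N$, we obtain

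$$\langle D,\Sigma D\rangle\geqslant\gamma^2N^2-8N\geqslant\gamma^2N^2/2.$$

The matrix $\Sigma$ has at most $4N$ rows, each with at most four blocks. So some block $v\in[-1,1]^N$ of some row satisfies $|\langle v,D_a\rangle|\geqslant\gamma^2N/32$ for some $a$. Since $v=\frac12\int_{-1}^1\operatorname{sign}(v-u)\,du$, the same bound holds for $\operatorname{sign}(v-u)$, for some $u$ that is not an entry of $v$.

Let $\mathscr P'$ be the corresponding refinement from Step 4, and let $q'$ be its vector of cell averages of $Q$. The vector $\phi=\phi_a\operatorname{sign}(v-u)$, extended by zero on $T$, is constant on the cells of $\mathscr P'$ and has $\|\phi\|^2\leqslant N$. Thus
$$|\langle\phi,q'-q\rangle|=|\langle\phi,Q-q\rangle|\geqslant\gamma^2N/32,$$
and consequently

$$\|q'\|^2-\|q\|^2=\|q'-q\|^2\geqslant\frac{\varepsilon\gamma^4n}{1024}.$$

Since $0<\|q\|^2\leqslant n$, fewer than $L$ such refinements can occur in succession. Some partition examined by Alg. 1 therefore gives a triple that is not active.

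*Cost.* Every partition has at most $2^L$ cells, and so admits at most $(n+1)^{2^L}$ vectors $q$. Each vector leads to eight programs of size $n^{O(\ell)}$ and to $O(n^2)$ refinements. A program that is not solved within the polynomial time bound above may be skipped. The depth $L$ is constant, so the total cost is $n^C$. □

*Proof of Proposition 2.4.* Choose $m+r$ columns of $A$, and let the $r$ columns of $H$ be a basis of the kernel of this submatrix. Any $r$ rows of $H$ are independent, since otherwise some nonzero kernel vector would have at most $m$ nonzero entries.

Split the rows of $H$ into sets $S$ and $S'$ of sizes $k$ and $m+r-k$. Both sizes lie between $r$ and $k$. The matrices $H_S$ and $-H_{S'}$, extended by zero, have the required properties. □

## 4. Conclusion and future directions

For exact Gaussian measurements and row sparse matrices in general position of proportional order, the uniqueness condition $2k<m+r$ is also sufficient for uniform recovery in polynomial time. The benefit of multiple vectors observed in [4] is therefore available in the worst case, and in full.

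Several questions remain. Our proof requires $r\geqslant\varepsilon n$, and we do not know how small the rank can be. It also excludes the corner $r/m\to1$, apart from the case $r=k$ covered by MUSIC. The final step of Alg. 1 needs exact data, so a noise stable version would require a quantitative form of general position. The sparse and subsampled cosine ensembles tested in [4] lack the $e^{-cn^2}$ concentration on which our union bounds rest.

Finally, Alg. 1 establishes what is possible and is not intended for computation. It would be valuable to know whether a method with the per iteration cost of CGIHT can exploit the same moment discrepancies.

## References

[1] BANDEIRA, A. S. & VAN HANDEL, R. (2016) Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, **44**, 2479–2506.

[2] VAN DEN BERG, E. & FRIEDLANDER, M. P. (2009) Joint-sparse recovery from multiple measurements. arXiv:0904.2051.

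[3] BLANCHARD, J. D. & DAVIES, M. E. (2012) Recovery guarantees for rank aware pursuits. *IEEE Signal Process. Lett.*, **19**, 427–430.

[4] BLANCHARD, J. D., TANNER, J. & WEI, K. (2015) CGIHT: conjugate gradient iterative hard thresholding for compressed sensing and matrix completion. *Inf. Inference*, **4**, 289–327.

[5] CHEN, J. & HUO, X. (2006) Theoretical results on sparse representations of multiple-measurement vectors. *IEEE Trans. Signal Process.*, **54**, 4634–4643.

[6] DAVIES, M. E. & ELDAR, Y. C. (2012) Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory*, **58**, 1135–1146.

[7] ELDAR, Y. C. & RAUHUT, H. (2010) Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inform. Theory*, **56**, 505–519.

[8] FENG, P. & BRESLER, Y. (1996) Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. In *Proc. ICASSP*.

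[9] FRIEZE, A. & KANNAN, R. (1999) Quick approximation to matrices and applications. *Combinatorica*, **19**, 175–220.

[10] GRÖTSCHEL, M., LOVÁSZ, L. & SCHRIJVER, A. (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

[11] HAAGERUP, U. & THORBJØRNSEN, S. (1999) Random matrices and K-theory for exact C\*-algebras. *Doc. Math.*, **4**, 341–450.

[12] HARDT, M. & MOITRA, A. (2013) Algorithms and hardness for robust subspace recovery. In *Proc. COLT*.

[13] KARMALKAR, S., KLIVANS, A. & KOTHARI, P. K. (2019) List-decodable linear regression. In *Proc. NeurIPS*.

[14] KIM, J. M., LEE, O. K. & YE, J. C. (2012) Compressive MUSIC: revisiting the link between compressive sensing and array signal processing. *IEEE Trans. Inform. Theory*, **58**, 278–301.

[15] KOTHARI, P. K. & XU, J. (2025) Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. Preprint.

[16] KRAHMER, F., MENDELSON, S. & RAUHUT, H. (2014) Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, **67**, 1877–1904.

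[17] LASSERRE, J. B. (2001) Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, **11**, 796–817.

[18] LEDOUX, M. & TALAGRAND, M. (1991) *Probability in Banach Spaces*. Springer.

[19] LEE, K., BRESLER, Y. & JUNGE, M. (2012) Subspace methods for joint sparse recovery. *IEEE Trans. Inform. Theory*, **58**, 3613–3641.

[20] PAQUETTE, E. & TROGDON, T. (2023) Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. *Comm. Pure Appl. Math.*, **76**, 1085–1136.

[21] PETROSYAN, A., PIEPER, K. & TRAN, H. (2023) Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: algorithm and analysis. arXiv:2311.12282.

[22] PISIER, G. (1986) Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, pp. 167–241.

[23] RAGHAVENDRA, P. & YAU, M. (2020) List decodable learning via sum of squares. In *Proc. SODA*.

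[24] ROTH, R. M. & VONTOBEL, P. O. (2014) Coding for combined block–symbol error correction. *IEEE Trans. Inform. Theory*, **60**, 2697–2713.

[25] SCHILLING, R. L., SONG, R. & VONDRAČEK, Z. (2012) *Bernstein Functions*, 2nd edn. De Gruyter.

[26] SILVERSTEIN, J. W. & BAI, Z. D. (1995) On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, **54**, 175–192.

[27] WEIN, A. S., EL ALAOUI, A. & MOORE, C. (2019) The Kikuchi hierarchy and tensor PCA. In *Proc. FOCS*.
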